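# A Lattice-Point Approach to the Bias of the Largest-Size Average Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The largest-size average (LSA) estimates the maximum mean of several systems by the sample average of the system that an upper confidence bound (UCB) policy has sampled most. Zhang, Liu and Shi (2024) bounded its bias by $O(\nu_n/n^{3/2})$, where $n$ is the budget and $\nu_n$ the exploration rate, and recommended a logarithmic rate. We study how far this bound can be improved, for logarithmic and power-law rates and fixed sub-Gaussian systems with a unique, nonconstant best system. We prove the bound $O(n^{-3/2}+\nu_n n^{-2})$ and show that it is sharp. For Bernoulli systems under standard logarithmic exploration, the bias is $O(n^{-3/2}(\log n)^{-1/2})$. It reaches this order infinitely often, although it is $o(n^{-2})$ on a set of budgets of density one. Logarithmic exploration does not give the best bias bound. For Bernoulli systems with rational means we find the sharp bound for every power law. The best one is $n^{-13/8}$, attained when $\nu_n$ is of order $n^{1/4}$. For arbitrary Bernoulli means, the best exponent lies between $8/5$ and $5/3$.

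## 1 Introduction

The largest of several unknown means is the quantity of interest when one evaluates a coherent risk measure, backs up a value function, or reports the effect of the best treatment in a clinical trial. Adaptive sampling directs most of the budget to the system that matters, but it makes sample averages biased. Bias matters most when many estimates are averaged, because averaging does not reduce it.

Zhang et al. (2024) proposed the LSA estimator for data collected by a generalization of the UCB policy of Auer et al. (2002). They proved that its bias is $O(\nu_n/n^{3/2})$. Since this bound grows with $\nu_n$, they concluded that the slowest admissible rate, the logarithmic one, makes the bias smallest. Deciding whether the exponent $3/2$ is right, and whether the conclusion holds, requires lower bounds.

The sign and size of the bias of bandit sample means have been studied by Nie et al. (2018) and Shin et al. (2019). For UCB policies, precise approximations of the sample sizes appear in Fan and Glynn (2022) and Han et al. (2024). Chen and Lu (2025) derived the leading bias heuristically by perturbing a fluid model in which all indices are equal. Wang et al. (2026) obtained rigorous leading terms from an empirical version of that model. For a unique best system, the leading coefficient in their general theorem vanishes, and the theorem gives $o((n\nu_n)^{-1/2})$. They refine this case in their Section 5.1.2, with which we have not made a detailed comparison. Treating sample sizes as smooth functions of sample means leads to the order $\nu_n/n^2$, and we claim no priority for that term.

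Our subject is the part of the bias that a smooth approximation cannot see. For Bernoulli systems it dominates at infinitely many budgets when exploration is slow, and its size is governed by the integer points near an arc of a parabola. The effect recalls the unlucky sample sizes of binomial confidence intervals (Brown et al. 2001), but here it changes the exponent. Counting integer points near curves is a classical problem; see Jarník (1926), Huxley (1989), and Branton and Sargos (1994). Our counting arguments are versions of theirs, proved in the form we need.

For the rates and systems specified in Section 2, our contributions are the following.

- We derive a bias formula that requires no smoothness of the distributions. It gives the sharp bound $O(n^{-3/2}+\nu_nn^{-2})$.
- We show that under logarithmic exploration the exponent $3/2$ cannot be improved for any Bernoulli instance, and we find the exact logarithmic factor.
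- We show that $\nu_n=n^{3/10}$ gives a polynomially better bound for every Bernoulli instance. For rational means, we determine the optimal rate $n^{1/4}$ and the optimal bound $n^{-13/8}$.

Section 2 fixes the setting, and Section 3 explains the approach. Section 4 states the results, Section 5 gives an example, and Section 6 concludes. All proofs are in the appendix.

## 2 Problem and Background

There are $K\ge2$ systems. System $k$ produces i.i.d. samples $X_{k,1},X_{k,2},\dots$ with mean $\mu_k$, independently of the other systems. Let $\bar X_k[m]$ be the average of its first $m$ samples. The distributions do not depend on the budget.

**Assumption 1.** For some $\gamma>0$, $\mathbb E e^{\lambda(X_{k,1}-\mu_k)}\le e^{\gamma^2\lambda^2/2}$ for all $k$ and $\lambda\in\mathbb R$.

**Assumption 2.** $\Delta_k\triangleq\mu_1-\mu_k>0$ for $k\ge2$, and $\sigma^2\triangleq\mathrm{Var}(X_{1,1})>0$.

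**Assumption 3.** The exploration rate has one of two forms:

- **(L)** $\nu_n=\alpha\log n$ with $\alpha\ge4\gamma^2$;
- **(P)** $\nu_n=\alpha n^\beta$ with $\alpha>0$ and $0<\beta<1$.

These assumptions hold throughout. For Bernoulli systems one may take $\gamma=1/2$, so (L) includes the standard choice $\nu_n=\log n$.

Let $a_t=\sqrt{2\nu_t}$, and let $T_k(t)$ count the samples of system $k$ in the first $t$ rounds. The policy samples each system once. In each round $t>K$ it then samples a system with the largest index
$$B_k(t)=\bar X_k[T_k(t-1)]+a_t/\sqrt{T_k(t-1)}.$$
Ties are broken by a fixed rule. With $I_n^*=\arg\max_kT_k(n)$, the LSA estimator and its bias are
$$M_{I_n^*}=\bar X_{I_n^*}[T_{I_n^*}(n)],\qquad b_n=\mathbb EM_{I_n^*}-\mu_1 .$$

We say that $b_n$ has *peak order* $c_n$ if $0<\limsup_n|b_n|/c_n<\infty$. Equivalently, $b_n=O(c_n)$ is true and $b_n=o(c_n)$ is false.

## 3 A Lattice-Point Approach

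As in the fluid model, define the common index level $u_n>\mu_1$ and the nominal sample sizes $m_k=m_k(n)$ by
$$m_k=\frac{2\nu_n}{(u_n-\mu_k)^2},\qquad\sum_{k=1}^Km_k=n .$$
Then $m_k\sim2\nu_n/\Delta_k^2$ for $k\ge2$, $m_1=n-O(\nu_n)$, and $u_n-\mu_1\sim\sqrt{2\nu_n/n}$.

We do not linearize around these values. Instead, for a given $n$, we keep the first-passage times
$$U_{k,m}=\bar X_k[m]+\frac{a_n}{\sqrt m},\qquad\tau_k(v)=\min\{m\ge1:U_{k,m}\le v\},\qquad\tau(v)=\sum_{k\ge2}\tau_k(v).$$
Their expected jumps form the measure
$$\Lambda_n(I)=\sum_{k\ge2}\sum_{m\ge1}\mathbb P\Big(\min_{j\le m}U_{k,j}\in I\Big).\tag{1}$$
Indeed, for $\max_{k\ge2}\mu_k<v<v'$,
$$\Lambda_n((v,v'])=\mathbb E[\tau(v)-\tau(v')].\tag{2}$$

The following picture motivates the analysis. The final index of system 1 fluctuates around $u_n$ on the scale $n^{-1/2}$. If $\tau$ jumps within this range, a high sample average earns system 1 an extra sample. This creates a bias of order $n^{-1/2}\cdot n^{-1}$.

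For a Bernoulli system with $y$ successes in $m$ samples, such a jump requires $(m,y)$ to lie within $O(\nu_n/\sqrt n)$ of the parabolic arc
$$y=u_nx-a_n\sqrt x .$$
A typical integer point is visited with probability of order $\nu_n^{-1/2}$, so more exploration reduces the effect of each point. However, the slope of the arc at $x=m_k$ tends to
$$\theta_k\triangleq(\mu_1+\mu_k)/2 .$$
If $\theta_k$ is rational, a lattice line can be almost tangent to the arc, and about $\nu_nn^{-1/4}$ points then contribute together. The two effects balance at $\nu_n=n^{1/4}$.

## 4 Theoretical Analysis

Let $\varphi$ be the standard normal density, and let $W_n=(u_n-w,u_n+w]$ with $w=2\log n/\sqrt n$. Our starting point is the following formula, proved in Section A.2.

**Theorem 1.** *As $n\to\infty$,*
$$b_n=-\frac{\sigma}{n^{3/2}}\left[\int_{W_n}\varphi\Big(\frac{\sqrt n(v-u_n)}{\sigma}\Big)\Lambda_n(dv)+O\Big((\log n)^5\sqrt{\nu_n/n}\;\Lambda_n(W_n)+r_n\Big)\right],$$
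*where $r_n=(\log n)^{-5/4}$ under (L), and $r_n=n^{-A}$ for any fixed $A$ under (P).*

### 4.1 Sub-Gaussian Systems

The next theorem, proved in Section A.3, gives the best bound available under Assumptions 1–3 alone.

**Theorem 2.**

1. *For every instance, $b_n=O(n^{-3/2}+\nu_nn^{-2})$.*
2. *Under (P), every instance satisfies $\limsup_nn^2|b_n|/\nu_n>0$.*
3. *If system 2 is constant, then $b_n$ has peak order $n^{-3/2}+\nu_nn^{-2}$.*

Thus the bound $O(\nu_n/n^{3/2})$ can be improved by the factor $\min(\nu_n,\sqrt n)$, and in general by no more.

### 4.2 Bernoulli Systems

In this subsection all systems are Bernoulli, with means in $(0,1)$. Theorems 3 and 4 are proved in Sections A.4 and A.5.

**Theorem 3.**

1. *Under (L), $b_n$ has peak order $n^{-3/2}(\log n)^{-1/2}$.*
2. *Under (P),*
$$\limsup_n\frac{|b_n|}{\nu_n^{-1/2}n^{-3/2}+\nu_nn^{-2}}>0,\qquad b_n=O\big(\nu_n^{-1/3}n^{-3/2}+\nu_n^{1/2}n^{-7/4}+\nu_nn^{-2}\big).$$

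Whether the term $\nu_n^{1/2}n^{-7/4}$ is really present depends on the arithmetic of the means. Call $\theta$ *of Roth type* if for each $\varepsilon>0$ there is $c>0$ such that $|\theta-p/q|\ge cq^{-2-\varepsilon}$ for all fractions $p/q$. Almost every real number is of Roth type, and so is every algebraic irrational (Roth 1955).

**Theorem 4.** *Suppose that (P) holds.*

1. *If $\theta_2,\dots,\theta_K$ are rational, then $b_n$ has peak order*
$$\frac1{\nu_n^{1/2}n^{3/2}}+\frac{\nu_n^{1/2}}{n^{7/4}}+\frac{\nu_n}{n^2}\asymp\begin{cases}n^{-3/2-\beta/2},&0<\beta\le1/4,\\ n^{-7/4+\beta/2},&1/4\le\beta\le1/2,\\ n^{-2+\beta},&1/2\le\beta<1.\end{cases}$$
2. *If $\theta_2,\dots,\theta_K$ are of Roth type, then $b_n=O\big(n^\varepsilon(\nu_n^{-1/3}n^{-3/2}+\nu_nn^{-2})\big)$ for every $\varepsilon>0$.*

For $3/10<\beta<1/2$, an arbitrarily small change in the means can therefore change the exponent. Optimizing over the rate in Theorems 3 and 4 gives the following.

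**Corollary 1.** *For every Bernoulli instance, $\beta=3/10$ gives $b_n=O(n^{-8/5})$, a bound that fails under (L). No rate in Assumption 3 gives $b_n=o(n^{-5/3})$. If the means are rational, the smallest peak order among these rates is $n^{-13/8}$, and it is attained exactly when $\beta=1/4$.*

When exploration is slow, the peaks occur at rare budgets. The next result is proved in Section A.6.

**Theorem 5.** *Under (L), $b_n=o(n^{-2})$ along a set of budgets of natural density one. Under (P) with $\beta<1/3$, there is a set of density one along which $b_n=O(n^{-A})$ for every $A$.*

In these regimes the bias is much smaller than $\nu_n/n^2$ at most budgets, and much larger at infinitely many.

## 5 An Example from Clinical Trials

One trial considered by Zhang et al. (2024) has success probabilities $0.5,0.3,0.3,0.3$, so $\theta_k=2/5$. Near its nominal sample size, the index of an inferior treatment is almost unchanged by five more patients with two more successes. Theorems 3 and 4 give the following orders for the policy of Section 2.

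| $\nu_n$ | Bound $\nu_n/n^{3/2}$ | Peak order of the bias |
|---|---|---|
| $\log n$ | $n^{-3/2}\log n$ | $n^{-3/2}(\log n)^{-1/2}$ |
| $n^{1/4}$ | $n^{-5/4}$ | $n^{-13/8}$ |
| $n^{3/8}$ | $n^{-9/8}$ | $n^{-25/16}$ |
| $n^{1/2}$ | $n^{-1}$ | $n^{-3/2}$ |
| $n^{2/3}$ | $n^{-5/6}$ | $n^{-4/3}$ |

If $0.5$ is replaced by a nearby algebraic irrational, the third row improves to $O(n^{-13/8+\varepsilon})$.

## 6 Conclusions

Under logarithmic exploration, the exponent $3/2$ in the bias bound for LSA is sharp even for Bernoulli data. Its dependence on the exploration rate is not: for Bernoulli systems, moderate polynomial exploration lowers the peak order. This comparison concerns bias only, and we do not claim that such exploration improves the mean squared error. We have not determined the best exponent for irrational means. For almost all means, our results place it in $[13/8,5/3]$.

## A Appendix

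Constants $c,C>0$ may depend on the instance and on $\alpha,\beta$, and may change from line to line. The budget $n$ is large. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$.

Write $L=\log n$, $\nu=\nu_n$, $a=a_n$, $W=W_n$, $\Lambda=\Lambda_n$ and $\mathcal M_k=[m_k/2,2m_k]$. For system 1, put
$$T=T_1(n),\quad N=n-T,\quad V=U_{1,T},\quad S_s=\sum_{j\le s}(X_{1,j}-\mu_1),\quad S^*=\max_{s\le n}|S_s|,\quad Z=S_n/n .$$

### A.1 Lemmas

Both families of rates satisfy
$$a-a_t\ge\frac{ca(n-t)}{nL}\quad(2\le t\le n),\qquad a-a_t\le\frac{Ca(n-t)}n\quad(n/2\le t\le n).\tag{3}$$
Let $\Sigma_{k,m}=m\bar X_k[m]$ and $f_v(x)=vx-a\sqrt x$, so that $U_{k,m}-v=(\Sigma_{k,m}-f_v(m))/m$. Since $a/\sqrt{m_k}\to\Delta_k$ for $k\ge2$,
$$f_v'(x)\ge\mu_k+\Delta_k/4\qquad\text{for }x\ge m_k/2,\ |v-u_n|\le w.\tag{4}$$

Define the events
$$E=\Big\{\Big|\sum_{l=i+1}^j(X_{k,l}-\mu_k)\Big|\le L\sqrt{j-i}\ \text{ for all }k\text{ and }0\le i<j\le n\Big\},$$
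$$F=\big\{|\bar X_k[m]-\mu_k|\le(a/\sqrt m+\Delta_k)/10\ \text{ for all }k\ge2,\ m\ge1\big\}.$$
By the Hoeffding bound, $\mathbb P(E^c)$ is negligible and $\mathbb P(F^c)=O(e^{-c\nu})$. On $F$, for $k\ge2$,
$$U_{k,m}>\mu_1+\Delta_k/10\ \text{ if }m\le m_k/2,\qquad U_{k,m}<\mu_1-\Delta_k/10\ \text{ if }m\ge\lfloor2m_k\rfloor.\tag{5}$$

Let $H$ be the largest $t>K$ such that $\bar X_1[s]+a_t/\sqrt s\le\mu_1$ for some $s\le t$, with $H=K$ if there is none. For $x>K$,
$$\mathbb P(H\ge x)\le\sum_{s\ge1}\exp(-\nu_{\max(s,x)}/\gamma^2)=O(x^{-3}).$$
Under (P), the exponent 3 may be replaced by any constant.

For $k\ge2$, let $Y_k$ be the least positive integer such that $U_{k,m}\le\mu_1-\Delta_k/2$ for all $m\ge Y_k$. Then $\mathbb P(Y_k>x)\le Ce^{-cx}$ for $x\ge C\nu$. Put
$$Y=H+\sum_{k\ge2}Y_k,\qquad G=E\cap F\cap\{H\le\min_{k\ge2}m_k/2\}.$$
If system $k\ge2$ is sampled in a round $t\in(H,n]$, then
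$$U_{k,T_k(t-1)}\ge B_k(t)\ge B_1(t)>\mu_1.\tag{6}$$
Hence $N\le Y$ always, and $N=O(\nu)$ on $G$ by (5). Also $\tau(v)\le Y$ for $|v-u_n|\le w$. The tail bounds above give
$$\mathbb P(Y>x)=O(x^{-3})\quad(x\ge C\nu),\qquad\mathbb E[Y^p;G^c]=O(\nu^{p-3})\quad(0\le p<3).\tag{7}$$
Again, 3 may be replaced by any constant under (P).

**Lemma A1.** *Let $t^*\le n$ be the last round in which system 1 is sampled, and let $k\ge2$. Parts (a) and (b) hold on $E\cap\{N\le n/10\}$, and part (c) holds on $G$.*

*(a) If $k$ is sampled in a round $t\in(H,n]$, then $U_{k,T_k(t-1)}\ge V-L^4/n$.*

*(b) With $m=T_k(t^*)$, we have $\bar X_k[m]+a_{t^*}/\sqrt m\le V+CL/n$.*

*(c) With $\eta=L^4\sqrt\nu/n$, we have $\tau(u_n+Z+\eta)\le N\le\tau(u_n+Z-\eta)$.*

*Proof.* On these events, $V=\mu_1+O((L+\sqrt\nu)/\sqrt n)$.

(a) Let $m=T_k(t-1)$. By (6) and $E$, $(a+L)/\sqrt m>\Delta_k$, so $m\le CL\nu\le T/4$. By (3),
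$$(a-a_t)(m^{-1/2}-T^{-1/2})\ge c(n-t)/(nL^{3/2}).$$
Moreover, $U_{k,m}\ge B_1(t)+(a-a_t)/\sqrt m$. If $t\le n/2$, this exceeds $\mu_1+cL^{-3/2}>V$.

If $t>n/2$, let $s=T_1(t-1)$. Then $s\ge n/3$ and $0\le T-s\le n-t$, so $E$ gives $|\bar X_1[s]-\bar X_1[T]|\le CL\sqrt{n-t}/n$. Using $a_t/\sqrt s\ge a_t/\sqrt T$, we obtain
$$U_{k,m}-V\ge\frac{c(n-t)L^{-3/2}-CL\sqrt{n-t}}n\ge-\frac{CL^{7/2}}n .$$

(b) We have $B_k(t^*)\le B_1(t^*)\le U_{1,T-1}\le V+CL/n$.

(c) On $G$, (5) extends the conclusion of (a) to the rounds $K<t\le H$. Thus
$$U_{k,m}\ge V-L^4/n\qquad\text{for }1\le m<T_k(n).\tag{8}$$
Put $\rho=L^2\sqrt\nu$ and $g_k=a^2/(V-\mu_k)^2$. Inserting $|\bar X_k[m]-\mu_k|\le L/\sqrt m$ in (8) and in (b) gives
$$T_k(n)\le g_k+C\rho,\qquad T_k(t^*)\ge g_k-C(\nu-\nu_{t^*})-C\rho .$$
Subtract, sum over $k\ge2$, and use (3), noting that $t^*\ge n-N$. This yields $n-t^*\le C(\nu/n)(n-t^*)+C\rho$. Hence $n-t^*=O(\rho)$ and $T_k(n)=g_k+O(\rho)$.

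For $m=T_k(t^*)$, part (b), the event $F$ and $a_{t^*}\sim a$ imply $a/\sqrt m=O(1)$. Then (b) and (3) give $U_{k,m}\le V+C\rho/n$. Together with (8),
$$\tau(V+C\rho/n)\le N\le\tau(V-2L^4/n).$$

It remains to locate $V$. Since $T-m_1=\sum_{k\ge2}(m_k-T_k(n))$, we have $|T-m_1|\le C\nu|V-u_n|+C\rho$. Therefore
$$\begin{aligned}|V-u_n-Z|&\le|S_T/T-S_n/n|+a|T^{-1/2}-m_1^{-1/2}|\\&\le C\rho/n+C(\nu/n)^{3/2}\big(|V-u_n-Z|+L/\sqrt n\big).\end{aligned}$$
It follows that $V=u_n+Z+O(\rho/n)$. Since $\rho/n+L^4/n=o(\eta)$, this proves (c). ∎

**Lemma A2.** *For $I=(v-h,v]\subset W$ with $h\le n^{-1/2}$,*
$$\Lambda(I)\le C\Big(1+\frac\nu{\sqrt n}\Big)\sum_{k\ge2}\mathbb P(U_{k,m}\in I\text{ for some }m\in\mathcal M_k)+Ce^{-c\nu}.$$

*Proof.* By (2), we must bound the mean of $D_k=\tau_k(v-h)-\tau_k(v)$. By (5), the event $\tau_k(v)\notin\mathcal M_k$ contributes at most $\mathbb E[Y_k;F^c]=O(e^{-c\nu})$.

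Suppose that $\tau_k(v)=m\in\mathcal M_k$, and condition on the first $m$ samples. Then $D_k=0$ unless $U_{k,m}\in I$. By (4), $D_k>i$ implies
$$\Sigma_{k,m+i}-\Sigma_{k,m}>f_{v-h}(m+i)-f_v(m)\ge i(\mu_k+\Delta_k/4)-hm .$$
For $i\ge8hm/\Delta_k$, this has probability at most $e^{-ci}$. The conditional mean of $D_k$ is thus $O(1+h\nu)$. ∎

**Lemma A3.** *We have $0\le u_n-u_{n+1}=O(1/n)$. If $k\ge2$ and $x_m\to\mu_k$, there are budgets $n=n(m)\to\infty$ with $x_m+a_n/\sqrt m=u_n+O(1/n)$ and $m\sim m_k(n)$.*

*Proof.* Treat $n\ge3$ as a real variable in $\sum_j(u_n-\mu_j)^{-2}=n/(2\nu_n)$. The right side has derivative in $(0,1/(2\nu_n)]$. Hence $0<-du_n/dn\le(u_n-\mu_1)^3/(4\nu_n)=O(1/n)$.

The function $n\mapsto x_m+a_n/\sqrt m-u_n$ increases to infinity. At any fixed $n$ it is negative for large $m$, so its root tends to infinity with $m$. At the root, $a_n/\sqrt m\to\Delta_k$, and the derivative nearby is $O(1/n)$. Round the root to an integer. ∎

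### A.2 Proof of Theorem 1

Let $\psi(x)=1/(n-\min(x,n/2))$. This function is nondecreasing, with Lipschitz constant $4/n^2$. If $N<n/2$, then $M_{I_n^*}-\mu_1=S_T\psi(N)$. Both sides are always bounded in absolute value by $C(1+\sup_{k,m}|\bar X_k[m]|)$, which has finite moments of all orders. By Hölder's inequality and (7),
$$b_n=\mathbb E[S_T\psi(N)]+O(n^{-9/4}),\tag{9}$$
and the remainder is negligible under (P).

Let $\mathcal G_t$ be generated by the entire sample sequences of systems $2,\dots,K$ and by the observations up to round $t$. Then $\widetilde S_t=S_{T_1(t)}$ is a $\mathcal G_t$-martingale started at zero. Since $\tau(u_n)$ is $\mathcal G_0$-measurable,
$$\mathbb E[S_T\psi(\tau(u_n))]=0.\tag{10}$$
This is a conditional form of the Wald identity used by Zhang et al. (2024). We now compare
$$\xi=S_T[\psi(N)-\psi(\tau(u_n))]\quad\text{and}\quad\zeta=\frac Zn[\tau(u_n+Z)-\tau(u_n)]\,\mathbf 1\{|Z|\le L/\sqrt n\}.$$
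Both are at most $4S^*Y/n^2$ in absolute value, and $\|S^*\|_4=O(\sqrt n)$ by Doob's inequality. By (7), their expectations over $G^c$ are
$$O\big(n^{-3/2}\|Y\mathbf 1_{G^c}\|_{4/3}\big)=O(n^{-3/2}r_n).$$

On $G$, we have $|Z|\le L/\sqrt n$, $S_T=S_n+O(L\sqrt\nu)$, and
$$\psi(N)-\psi(\tau(u_n))=n^{-2}(N-\tau(u_n))(1+O(\nu/n)).$$
Since $\eta\le L/\sqrt n$, Lemma A1(c) gives
$$|\xi-\zeta|\le\frac{CL\sqrt\nu}{n^2}[\tau(u_n-w)-\tau(u_n+w)]+\frac L{n^{3/2}}[\tau(u_n+Z-\eta)-\tau(u_n+Z+\eta)].$$
The first bracket has mean $\Lambda(W)$. The variable $Z$ is independent of $\tau(\cdot)$. By the Berry–Esseen theorem, its distribution function is uniformly within $C/\sqrt n$ of the normal one with mean 0 and variance $\sigma^2/n$. The mean of the second bracket over $\{|Z|\le L/\sqrt n\}$ is therefore at most
$$\int_W\mathbb P(|u_n+Z-v|\le\eta)\,\Lambda(dv)\le C\eta\sqrt n\,\Lambda(W).$$
Thus $\mathbb E[|\xi-\zeta|;G]\le Cn^{-3/2}L^5\sqrt{\nu/n}\,\Lambda(W)$.

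Finally, (2) and Fubini's theorem give $\mathbb E\zeta=-n^{-1}\int_Wh(v-u_n)\Lambda(dv)$, where
$$h(x)=\begin{cases}\mathbb E[Z;\ x\le Z\le L/\sqrt n],&x>0,\\ \mathbb E[-Z;\ -L/\sqrt n\le Z<x],&x\le0.\end{cases}$$
Each integrand, as a function of $Z$, has total variation at most $2L/\sqrt n$. Applying the Berry–Esseen theorem again,
$$h(x)=\sigma n^{-1/2}\varphi(\sqrt nx/\sigma)+O(L/n)$$
uniformly in $x$. The theorem follows. ∎

### A.3 Proof of Theorem 2

Lemma A2 gives $\Lambda(W)\le CL(1+\nu/\sqrt n)$. The remainder inside the brackets in Theorem 1 is therefore $o(\nu^{-1/2})$ under (L) and $o(\nu/\sqrt n)$ under (P). Write $\epsilon_n$ for a nonnegative quantity of this size. Splitting $W$ into intervals of length $n^{-1/2}$, we obtain, for each fixed $C_0$,
$$c\,\Lambda\big([u_n-C_0/\sqrt n,\ u_n+C_0/\sqrt n]\big)-\epsilon_n\le-n^{3/2}b_n\le C\sup_I\Lambda(I)+\epsilon_n.\tag{11}$$
Here $I$ ranges over the intervals of Lemma A2, and $c$ depends on $C_0$. Part 1 follows from (11) and Lemma A2.

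For part 2, fix a large $n_0$ and consider the integers $m$ between $2^{\beta/3}m_2(n_0)$ and $2^{2\beta/3}m_2(n_0)$. There are at least $c\nu_{n_0}$ of them. For $n_0\le n\le2n_0$, put
$$d_m(n)=\min_{j\le m}\big(\bar X_2[j]+a_n/\sqrt j\big)-u_n .$$
On the event $E$ for budget $n_0$, the $j$th term equals $\mu_2+(1+o(1))a_n/\sqrt j$, uniformly in $j\le m$. Hence $d_m(n_0)\le-c$, $d_m(2n_0)\ge c$, and the minimum is attained at some $j\ge m/2$. By (3) and Lemma A3,
$$0\le d_m(n+1)-d_m(n)\le C/n_0 .$$
So $|d_m(n)|\le n^{-1/2}$ for at least $c\sqrt{n_0}$ budgets. Taking expectations and summing over $m$ in (1),
$$\sum_{n=n_0}^{2n_0}\Lambda_n\big([u_n-n^{-1/2},u_n+n^{-1/2}]\big)\ge c\nu_{n_0}\sqrt{n_0}.$$
Some term is at least $c\nu_n/\sqrt n$, and (11) proves part 2.

For part 3, $\Lambda$ has an atom of mass at least one at each point $\mu_2+a/\sqrt m$. If $\nu=O(\sqrt n)$, Lemma A3 with $x_m=\mu_2$ and (11) give $-b_n\ge cn^{-3/2}$ infinitely often. Otherwise part 2 applies. ∎

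### A.4 Proof of the Lower Bounds in Theorems 3 and 4

**Lemma A4.** *Let system $k\ge2$ be Bernoulli. Let $m\in\mathcal M_k$ and $y$ be integers such that $|y-m\mu_k|\le\sqrt m$ and $v=y/m+a/\sqrt m\in W$. Then $\mathbb P(\min_{j\le m}U_{k,j}=v)\ge c\nu^{-1/2}$.*

*Proof.* The de Moivre–Laplace local limit theorem gives $\mathbb P(\Sigma_{k,m}=y)\ge c\nu^{-1/2}$. Condition on this event. We use the martingale proof of the ballot theorem.

Let $A_i$ be the average of the last $i$ of the $m$ samples. By exchangeability, $A_m,A_{m-1},\dots,A_1$ is a nonnegative martingale started at $y/m$. By the maximal inequality, all the $A_i$ are below $\mu_k+\Delta_k/4$ with conditional probability at least
$$1-\frac{y/m}{\mu_k+\Delta_k/4}\ge c .$$
In that case, since $f_v(m)=y$, (4) gives
$$\Sigma_{k,j}\ge y-(m-j)(\mu_k+\Delta_k/4)\ge f_v(j)\qquad\text{for }m_k/2\le j\le m .$$
Thus $U_{k,j}\ge v$ for these $j$. On $F$, (5) covers the smaller $j$, and $\mathbb P(F^c)=o(\nu^{-1/2})$. ∎

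Take $k=2$, a large $m$, and $y=\lfloor m\mu_2\rfloor$. Lemma A3 supplies a budget $n$ with $v=y/m+a/\sqrt m=u_n+O(1/n)$. By (1), Lemma A4 and (11),
$$-b_n\ge c\nu^{-1/2}n^{-3/2}$$
under (L), and under (P) with $\beta\le1/3$. For $\beta\ge1/3$, the term $\nu n^{-2}$ dominates and Theorem 2(2) applies. This proves the lower bounds in Theorem 3. It also proves the lower bound in Theorem 4(1) unless $1/4<\beta<1/2$.

In that remaining range, write $\theta_2=p/q$ and keep the same $m,y,n,v$. Then $f_v(m)=y$, $f_v''\asymp1/\nu$ on $\mathcal M_2$, and
$$f_v'(m)=\tfrac12(v+y/m)=p/q+O\big(\sqrt{\nu/n}+1/\nu\big).$$
For integers $0\le i\le\nu n^{-1/4}$, Taylor's theorem gives
$$|y+pi-f_v(m+qi)|\le C\big(i\sqrt{\nu/n}+i^2/\nu\big)\le C\nu/\sqrt n .$$
So the index level of each point $(m+qi,\,y+pi)$ is $u_n+O(n^{-1/2})$. Since $i=o(\sqrt\nu)$, Lemma A4 applies to all these points. They contribute to distinct terms of (1), with total mass at least $c\nu^{1/2}n^{-1/4}$. This dominates $\epsilon_n$, and (11) gives $-b_n\ge c\nu^{1/2}n^{-7/4}$. ∎

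### A.5 Proof of the Upper Bounds in Theorems 3 and 4

For $\beta\ge1/2$, Theorem 2(1) suffices. Assume therefore (L), or (P) with $\beta<1/2$.

Fix $k\ge2$ and an interval $I=(v-h,v]$ as in Lemma A2. Put $f=f_v$ and $\delta=2m_k/\sqrt n$, so that $\delta\asymp\nu/\sqrt n\to0$. Define
$$\mathcal P=\{(m,y)\in\mathbb Z^2:\ m\in\mathcal M_k,\ |y-f(m)|\le\delta\}.$$
Distinct points of $\mathcal P$ have distinct $m$. If $m\in\mathcal M_k$ and $U_{k,m}\in I$, then $(m,\Sigma_{k,m})\in\mathcal P$.

We use the binomial bound
$$\mathbb P(\Sigma_{k,m}=y)\le Cm^{-1/2}e^{-c(y-m\mu_k)^2/m}.$$
To obtain it, split the sample into halves. One half must carry at least half the deviation, which the Hoeffding bound controls. The point probabilities of the other half are $O(m^{-1/2})$.

On $\mathcal P$ we have $(y-m\mu_k)/\sqrt m=(u_n-\mu_k)(\sqrt m-\sqrt{m_k})+o(1)$. The contribution of system $k$ to the bound in Lemma A2 is thus at most $C\nu^{-1/2}\Gamma$, where
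$$\Gamma=\sum_{(m,y)\in\mathcal P}e^{-c(\sqrt m-\sqrt{m_k})^2}.$$
By (11), it suffices to prove the following, uniformly in $I$:
$$\Gamma\le C\times\begin{cases}1&\text{under (L)},\\ 1+\sqrt{\delta\nu}&\text{if }\theta_k\text{ is rational},\\ \nu^{1/6}+\sqrt{\delta\nu}&\text{for any }\theta_k,\\ n^\varepsilon(\nu^{1/6}+\delta\sqrt\nu)&\text{if }\theta_k\text{ is of Roth type}.\end{cases}\tag{12}$$

**The logarithmic rate.** Take three distinct points $(x_i,y_i)\in\mathcal P$, and let $D$ be the determinant with rows $(y_i,x_i,\sqrt{x_i})$. Then
$$D=c_1\sqrt{x_1}+c_2\sqrt{x_2}+c_3\sqrt{x_3},$$
where $c_i=\pm(y_jx_l-y_lx_j)=O(L^2)$ for $\{i,j,l\}=\{1,2,3\}$. These integers are nonzero. Indeed, $y_j/x_j=v-a/\sqrt{x_j}+O(n^{-1/2})$, and distinct values of $a/\sqrt{x_j}$ differ by at least $c/L$.

A column operation replaces $y_i$ by $y_i-f(x_i)$, so $|D|\le C\delta L^{3/2}$. Also, $D$ is an algebraic integer of degree at most 8 whose conjugates are $O(L^{5/2})$. Its norm is an integer of size $O(\delta L^{19})=o(1)$. Hence $D=0$.

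Square roots of distinct square-free positive integers are linearly independent over $\mathbb Q$ (Besicovitch 1940). So $x_1,x_2,x_3$ have the same square-free part. Consequently, either $|\mathcal P|\le2$, or all the values $\sqrt m$ on $\mathcal P$ are integer multiples of one number $\sqrt d\ge1$. In both cases $\Gamma\le C$.

**Power-law rates.** We count points along parallel lattice lines.

**Lemma A5.** *Let $J\subset\mathcal M_k$ be an interval of length $\ell$. Let $p/q$ be a reduced fraction with $q\delta\le1$ and $|qf'-p|\le\kappa$ on $J$. The number of points of $\mathcal P$ with $m\in J$ is at most*
$$C\big(1+\kappa\ell+\delta\ell+\sqrt{\delta\nu}/q\big),$$
*where $C$ does not depend on $p/q$.*

*Proof.* The function $g(x)=qf(x)-px$ satisfies $g''\ge cq/\nu$. After splitting $J$ in two, we may assume that $J$ is closed and $g$ is monotone on it.

For $j\in\mathbb Z$, let $J_j=\{x\in J:|g(x)-j|\le q\delta\}$. A point with $qy-pm=j$ has $m\in J_j$, and $j$ determines $m$ modulo $q$. There are thus at most $1+|J_j|/q$ such points. At most $\kappa\ell+3$ of the intervals $J_j$ are nonempty. By the bound on $g''$, each has length at most $C\sqrt{\delta\nu}$.

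All but three of the nonempty $J_j$ satisfy $j-2\ge\min_Jg$. Since $|g'|$ increases with the value of $g$, for these $j$ we have
$$|J_j|\le2q\delta\,\big|\{x\in J:j-2\le g(x)<j-1\}\big| .$$
The sets on the right are disjoint, so these lengths $|J_j|$ sum to at most $2q\delta\ell$. ∎

For integers $r\ge1$, let $J^{(r)}=\{x\in\mathcal M_k:|\sqrt x-\sqrt{m_k}|\le r\}$. Let $\mathcal N_r$ count the points of $\mathcal P$ with $m\in J^{(r)}$. Then
$$\Gamma\le\sum_{r\ge1}e^{-c(r-1)^2}\mathcal N_r .$$
Because $\beta<1/2$, we have $f'(m_k)=\theta_k+O(w+\sqrt{\nu/n})=\theta_k+o(\nu^{-1/2})$. Hence
$$|J^{(r)}|\le Cr\sqrt\nu,\qquad|f'-\theta_k|\le Cr/\sqrt\nu\ \text{ on }J^{(r)}.\tag{13}$$
If $\theta_k$ is rational, Lemma A5 with $p/q=\theta_k$ gives $\mathcal N_r\le Cr^2(1+\sqrt{\delta\nu})$. This proves the second line of (12).

For general $\theta_k$, use the Farey dissection of order $Q=\lfloor\min(\nu^{1/3},1/\delta)\rfloor$. It partitions $\mathbb R$ into intervals, one around each reduced fraction $p/q$ with $q\le Q$, whose points lie within $1/(qQ)$ of that fraction. Pulling it back by $f'$ partitions $J^{(r)}$. Lemma A5 applies to each piece with $\kappa=1/Q$.

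All but two of the fractions used lie in $f'(J^{(r)})$, an interval of length $\lambda\le Cr/\sqrt\nu$. Distinct fractions with denominators at most $x$ differ by at least $x^{-2}$, so at most $3+\lambda x^2$ such fractions are used. If $q_0$ is the least denominator used, partial summation gives $\sum1/q\le3/q_0+2\lambda Q$. Since $Q^3\le\nu$ and $\delta\le1/Q$,
$$\mathcal N_r\le C\Big(1+\lambda Q^2+\frac{r\sqrt\nu}Q+\sqrt{\delta\nu}\Big(\frac1{q_0}+\lambda Q\Big)\Big)\le C\Big(\frac{r\sqrt\nu}Q+\frac{\sqrt{\delta\nu}}{q_0}\Big).$$
Now $\sqrt\nu/Q\le C(\nu^{1/6}+\delta\sqrt\nu)$ and $q_0\ge1$, which gives the third line of (12).

If $\theta_k$ is of Roth type, (13) implies
$$c\,q_0^{-2}Q^{-\varepsilon}\le\frac1{q_0Q}+\frac{Cr}{\sqrt\nu},\qquad\text{so}\qquad\frac1{q_0}\le CrQ^\varepsilon\big(Q^{-1}+\nu^{-1/4}\big).$$
Since $(\delta\sqrt\nu)^{1/2}\le\sqrt\nu/Q$, we obtain $\mathcal N_r\le CrQ^\varepsilon\sqrt\nu/Q$. This gives the last line of (12). ∎

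### A.6 Proof of Theorem 5

Call $n$ *quiet* if no relevant integer pair $(m,y)$ satisfies $|y/m+a_n/\sqrt m-u_n|\le w$. The relevant pairs are:

- under (L), those with $1\le m\le L^3$ and $0\le y\le m$;
- under (P), those with $m\in\mathcal M_k$ and $|y-m\mu_k|\le L\sqrt m$ for some $k\ge2$.

Over $n\in[n_0,2n_0]$ there are $O(L^6)$ and $O(L\nu^{3/2})$ relevant pairs, respectively. By (3) and Lemma A3, $y/m+a_n/\sqrt m-u_n$ increases by at least $c/(nL^2)$ from one budget to the next. Each pair therefore excludes $O(L^3\sqrt{n_0})$ budgets. So the quiet budgets have density one under (L), and under (P) with $\beta<1/3$. Let $n$ be quiet.

Under (P), no $U_{k,m}$ with $k\ge2$ lies in $W$ on the event $G$. Thus $\Lambda(W)\le\mathbb E[Y;G^c]$ is negligible, and Theorem 1 completes the proof.

Under (L), let $G'=E\cap\{Y\le n^{1/3}\}$. On $G'$, we have $|V-u_n|\le3w/4$, and no $U_{k,m}$ with $k\ge2$ and $m\le n$ is within $w$ of $u_n$. By Lemma A1(a), system $k\ge2$ is sampled in a round $t>H$ only if $U_{k,T_k(t-1)}>u_n$. By Lemma A1(b) and (3),
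$$U_{k,T_k(t^*)}\le V+O(Ln^{-2/3})<u_n+w,$$
and hence $U_{k,T_k(t^*)}<u_n$ for every $k\ge2$. Since $t^*>H$, these two facts force $t^*=n$.

For $K\le t\le n$, define
$$R_t=\sum_{k\ge2}\min\{m\ge T_k(t):U_{k,m}\le u_n\}.$$
This process is $\mathcal G_t$-adapted and nondecreasing, with $R_K=\tau(u_n)$ and $R_n\le2Y$. It increases only when a system $k\geq 2$ is sampled with $U_{k,T_k(t-1)}\le u_n$. On $G'$, therefore, it is constant after round $H$, and $R_n=N$. On $G\cap G'$ it is constant throughout, by (5).

By (10) and the martingale property,
$$\mathbb E[S_T\psi(R_n)]=\mathbb E\sum_{t=K+1}^n\widetilde S_t\,[\psi(R_t)-\psi(R_{t-1})].$$
On $G'$, $|\widetilde S_t|\le L\sqrt Y$ for $t\le H$. Combining these facts with (9),
$$n^2|b_n|\le CL\,\mathbb E[Y^{3/2};G^c]+C\,\mathbb E[S^*Y;(G')^c]+O(n^{-1/4}).$$
By (7), the first term is $O(L^{-1/2})$. In the second, the contribution of $E^c$ is negligible by Hölder's inequality. The rest is at most $CL\sqrt n\,\mathbb E[Y;Y>n^{1/3}]=O(Ln^{-1/6})$. Hence $b_n=o(n^{-2})$ along the quiet budgets. ∎
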